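# A SECOND MOMENT PROOF OF THE KERNEL LAPLACIAN APPROXIMATION FOR HIGH DIMENSIONAL MIXTURE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a short proof of the theorem of Kusmenko and Couillet that the normalized Laplacian of an inner product kernel on a large Gaussian mixture is close in spectral norm to a spiked random matrix. The quadratic term of the kernel is usually controlled by a trace expansion, or by decoupling and a matrix concentration inequality. We use instead two scalar variance bounds, one for a sum of independent variables and one for a Gaussian quadratic form. The same argument covers every growth rate of the covariance matrices for which the approximation is true.

***Index Terms*—** Spectral clustering, inner product kernels, random matrix theory, Gaussian mixture models

## 1. INTRODUCTION

The analysis of spectral clustering in [1] rests on its Theorem 1, which replaces a kernel graph Laplacian by an explicit random matrix and is stated there without proof. The counterpart for radial kernels is proved in [2], and both results descend from the linearization of kernel matrices in [3]. The difficulty lies in the second order term of the Taylor expansion of the kernel, whose fluctuation is small in spectral norm but not in Frobenius norm. In [3] it is handled by expanding the trace of a fourth power and evaluating each pattern of indices. The simplest alternative known to us is [4], which combines a decoupling inequality for matrix valued U-statistics with the noncommutative Khintchine inequality, and bounds the expected norm for identically distributed samples. Related operator norm bounds are given in [5].

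Our proof needs no enumeration of index patterns, no decoupling, and no result from random matrix theory, not even a bound on the norm of a Gaussian matrix. Apart from elementary probability, it quotes only the equivalence of moments of scalar Gaussian polynomials. It treats mixtures directly and gives almost sure convergence.

Several ingredients are borrowed. The entrywise Taylor expansion and the idea of integrating out the middle index in a matrix square come from [3]. Our matrix $\Sigma$ is a version of the correlation matrix of [4], where it is also observed that such a matrix can often be bounded by the kernel matrix itself. Self-bounding inequalities of this kind are familiar from [6]. The simplification is that the square of the relevant matrix is already close to $\Sigma$ *entry by entry*, while $\Sigma$ can be bounded as a quadratic form without evaluating its entries. An exact projection identity then takes care of the degree normalization.

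One hypothesis needs care. The covariance matrices have bounded norm in [2, 3]. This is implicit in [1] (see Section 4), whose written assumption only bounds traces. We work under the written assumption and show that the approximation holds for covariance norms $o(\sqrt p)$, and that it is false otherwise unless the kernel has no quadratic term. The later results of [1] on isolated eigenpairs are not reproved here.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm. For matrices, $\langle X,Y\rangle=\operatorname{tr}X^TY$, with associated norm $\|\cdot\|_F$, and $X\circ Y$ is the entrywise product. The all-ones vector is $\mathbb 1_n$, and $P:=I_n-\frac1n\mathbb 1_n\mathbb 1_n^T$. Matrix remainders $\mathcal O(\cdot)$ are measured in spectral norm.

## 2. SYSTEM MODEL

Fix $K$ and let $n,p\to\infty$ with $p/n\to c\in(0,\infty)$. The indices $1,\ldots,n$ are split into classes $\mathcal C_1,\ldots,\mathcal C_K$ of sizes $n_1,\ldots,n_K$. For $i\in\mathcal C_a$ we observe $x_i=\mu_a+w_i\in\mathbb R^p$, where the $w_i\sim\mathcal N(0,C_a)$ are independent. Our upper bounds are uniform over the partition, so labels drawn at random with mixing weights $\pi_a$ are covered by conditioning.

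**Assumption 1.** *For all $a,b$, the quantities $\frac1p\operatorname{tr}C_a$, $\frac1p\operatorname{tr}C_aC_b$ and $\|\mu_a-\mu_b\|$ are $\mathcal O(1)$.*

This is the assumption of [1]. It implies that

$$\kappa:=\max_a\|C_a\|=\mathcal O(\sqrt p).$$

Let $f$ be three times differentiable with $f(0),f'(0)\ne0$. With $x_i^\circ:=x_i-\frac1n\sum_jx_j$, the Gram, affinity and degree matrices are

$$G_{ij}:=\tfrac1p\langle x_i^\circ,x_j^\circ\rangle,\qquad A_{ij}:=f(G_{ij}),\qquad D:=\operatorname{diag}(A\mathbb 1_n).$$

The matrix to be approximated is

$$L':=n\frac{f(0)}{f'(0)}\left(D^{-\frac12}AD^{-\frac12}-\frac{D^{\frac12}\mathbb 1_n\mathbb 1_n^TD^{\frac12}}{\mathbb 1_n^TD\mathbb 1_n}\right).\tag{1}$$

We will see that $D_0:=D/(nf(0))$ is almost surely positive definite for large $n$. If $f(0)<0$, we read $D^{1/2}$ as $\sqrt{nf(0)}\,D_0^{1/2}$, and (1) is still real.

## 3. MAIN RESULTS

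Let $W:=[w_1,\ldots,w_n]$, let $M$ have columns $\mu_a-\sum_b\pi_b\mu_b$, and let the columns of $J\in\{0,1\}^{n\times K}$ be the class indicators. Put $T_{ab}:=\frac1p\operatorname{tr}C_aC_b$, and $\tau_i:=\frac1p\operatorname{tr}C_a$ for $i\in\mathcal C_a$. The model of [1] is

$$\hat L':=P\frac{W^TW}{p}P+P\frac{A_{\rm diag}}{f'(0)}P+PVA_1V^TP,\tag{2}$$

where $A_{\rm diag}:=\operatorname{diag}\{f(\tau_i)-f(0)-f'(0)\tau_i\}_{i=1}^n$ and

$$V:=\frac1{\sqrt p}\left[J,\;PW^TM\right],\qquad A_1:=\begin{bmatrix}M^TM+\frac{f''(0)}{2f'(0)}T&I_K\\ I_K&0\end{bmatrix}.$$

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$, almost surely*

$$\|L'-\hat L'\|=\mathcal O\left(|f''(0)|\frac{\kappa}{\sqrt p}+p^{-\frac14+\varepsilon}\right).\tag{3}$$

*In particular, $\|L'-\hat L'\|\to0$ almost surely if the $\|C_a\|$ are bounded, and more generally if $\kappa=o(\sqrt p)$ or $f''(0)=0$.*

We first fix the tools. Write $\xi=\mathcal O_*(s)$ if $(\mathbb E|\xi|^q)^{1/q}=\mathcal O(s)$ for every fixed $q\ge2$, uniformly in any indices carried by $\xi$. These bounds can be added and multiplied, by the Minkowski and Hölder inequalities. We use three standard facts.

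**(a)** If $w\sim\mathcal N(0,C)$ and $F$ is symmetric, then $\operatorname{Var}(w^TFw)=2\operatorname{tr}(CFCF)\le2\|C\|^2\|F\|_F^2$.

**(b)** A polynomial $\xi$ of degree at most $d$ in jointly Gaussian variables satisfies $(\mathbb E|\xi|^q)^{1/q}\le c_{d,q}(\mathbb E\xi^2)^{1/2}$, where $c_{d,q}$ depends only on $d$ and $q$ [7, Chapter 5]. For bounded degree, $\mathbb E\xi^2=\mathcal O(s^2)$ therefore implies $\xi=\mathcal O_*(s)$.

**(c)** The largest modulus among at most $n^2$ variables that are $\mathcal O_*(s)$ is almost surely $\mathcal O(sp^\varepsilon)$. This follows from Markov's inequality with $q\varepsilon\geq4$, a union bound and the Borel–Cantelli lemma.

We pass from entries to norms by the crude bound $\|X\|\le n\max_{i,j}|X_{ij}|$, treating the diagonal separately when it is larger. Throughout, we may take $\varepsilon<\frac14$.

Set $S:=W^TW/p$ and $\Theta:=JTJ^T/p$. The entries of $\Theta$ are $\mathcal O(1/p)$, so $\|\Theta\|=\mathcal O(1)$. Since $\mathbb ES_{ij}^2=\Theta_{ij}$ for $i\ne j$ and $\operatorname{Var}S_{ii}=2\Theta_{ii}$, we have

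$$S_{ij}=\mathcal O_*(p^{-\frac12})\quad(i\ne j),\qquad S_{ii}=\tau_i+\mathcal O_*(p^{-\frac12}).\tag{4}$$

The fluctuation of the quadratic term is the matrix $H$ given by

$$H_{ij}:=S_{ij}^2-\Theta_{ij}\quad(i\ne j),\qquad H_{ii}:=0.$$

The next lemma is the core of the proof.

**Lemma 1.** *Almost surely, $\|H\|=\mathcal O(\kappa/\sqrt p+p^{-1/4+\varepsilon})$.*

*Proof.* Let $Z_i:=w_iw_i^T/p$ and $\bar Z_i:=\mathbb EZ_i$. These two families have Gram matrices $S\circ S$ and $\Theta$, respectively. Define

$$N_{ik}:=\langle Z_i+\bar Z_i,\;Z_k-\bar Z_k\rangle\quad(i\ne k),\qquad N_{kk}:=0.$$

Then $H=\frac12(N+N^T)$, so $\|H\|^2\le\|NN^T\|$. For $i\neq k$, the entry $N_{ik}$ is a signed sum of four conditional expectations of $S_{ik}^2$, hence is $\mathcal O_*(1/p)$. Let $N_k$ be the $k$-th column of $N$, and let $\mathbb E_k$ integrate over $w_k$ alone. We compare

$$NN^T=\sum_kN_kN_k^T\qquad\text{with}\qquad\Sigma:=\sum_k\mathbb E_k\left[N_kN_k^T\right].$$

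*First variance bound.* For all $i,j$, equal or not,

$$(NN^T-\Sigma)_{ij}=\sum_{k\notin\{i,j\}}\big(N_{ik}N_{jk}-\mathbb E_k[N_{ik}N_{jk}]\big).$$

Given $w_i$ and $w_j$, the summands are independent and centered. The sum therefore has second moment $\mathcal O(np^{-4})$. It is a polynomial of degree at most eight, so by (b) it is $\mathcal O_*(p^{-3/2})$. By (c), almost surely

$$\|NN^T-\Sigma\|=\mathcal O(p^{-\frac12+\varepsilon}).\tag{5}$$

*Second variance bound.* For a unit vector $u$, put $F_k:=\sum_{i\ne k}u_i(Z_i+\bar Z_i)$. This matrix does not involve $w_k$, and $\|F_k\|_F^2\le2\|S\circ S\|+2\|\Theta\|$ by the Gram property. Fact (a) gives

$$u^T\Sigma u=\sum_k\mathbb E_k\langle F_k,Z_k-\bar Z_k\rangle^2\le\frac{4n\kappa^2}{p^2}\big(\|S\circ S\|+\|\Theta\|\big).\tag{6}$$

This holds for every $u$ and every value of $W$, so it bounds $\|\Sigma\|$.

Finally, $S\circ S-H-\Theta$ is diagonal, and almost surely bounded by (4) and (c). Hence $\|S\circ S\|\le\|H\|+\mathcal O(1)$, and (5) and (6) yield

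$$\|H\|^2\le\mathcal O(\kappa^2/p)\,(\|H\|+1)+\mathcal O(p^{-\frac12+\varepsilon}).$$

Since $\kappa^2/p=\mathcal O(1)$, solving this quadratic inequality proves the lemma. ∎

The rest consists of entrywise estimates and two identities.

*Proof of Theorem 1.*

*Centering.* We have $[x_1^\circ,\ldots,x_n^\circ]=(W+MJ^T)P$. Thus $G=PGP$, and multiplying out (2) gives exactly

$$\hat L'=G+\frac1{f'(0)}P\left(A_{\rm diag}+\frac{f''(0)}2\Theta\right)P.\tag{7}$$

Write $x_i^\circ=w_i-\bar w+\nu_i$, where $\bar w:=\frac1n\sum_kw_k$ and the $\nu_i$ are deterministic with bounded norm. Then

$$p(G_{ij}-S_{ij})=\bar w^T\bar w-(w_i+w_j)^T\bar w+\nu_i^T(w_j-\bar w)+\nu_j^T(w_i-\bar w)+\nu_i^T\nu_j.$$

The variables $S_{ik}$, $k\ne i$, are orthogonal in $L^2$, so $w_i^T\bar w=\frac pn\sum_kS_{ik}=\mathcal O_*(1)$. Averaging over $i$ gives $\bar w^T\bar w=\mathcal O_*(1)$. The terms linear in $W$ are centered Gaussians of variance $\mathcal O(\kappa)=\mathcal O(\sqrt p)$. Consequently, for all $i,j$,

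$$G_{ij}=S_{ij}+\mathcal O_*(p^{-\frac34}).\tag{8}$$

*Expansion.* Put $B:=A-f(0)\mathbb 1_n\mathbb 1_n^T$ and define $R$ by

$$B=f'(0)G+A_{\rm diag}+\frac{f''(0)}2(\Theta+H)+R.\tag{9}$$

All $\mathcal O(\cdot)$ bounds in the remainder of this proof hold almost surely, by (c). For $i\ne j$, (4) and (8) give $G_{ij}^3=\mathcal O_*(p^{-3/2})$ and $G_{ij}^2-S_{ij}^2=\mathcal O_*(p^{-5/4})$. These $G_{ij}$ tend to zero uniformly, so Taylor's formula yields

$$R_{ij}=\frac{f''(0)}2(G_{ij}^2-S_{ij}^2)+\mathcal O(|G_{ij}|^3)=\mathcal O(p^{-\frac54+\varepsilon}).$$

On the diagonal, $f$ is locally Lipschitz and the $\tau_i$ are bounded, so

$$R_{ii}=f(G_{ii})-f(\tau_i)-f'(0)(G_{ii}-\tau_i)-\frac{f''(0)}2\Theta_{ii}=\mathcal O(p^{-\frac12+\varepsilon}).$$

Hence $\|R\|=\mathcal O(p^{-1/4+\varepsilon})$.

*Normalization.* By (9), the matrix $B-f'(0)G$ has bounded diagonal and off-diagonal entries $\mathcal O(p^{-1+\varepsilon})$. With (4) and (8), this gives $\|B\|=\mathcal O(p^{1/2+\varepsilon})$. Since $G\mathbb 1_n=0$, it also shows that $b:=B\mathbb 1_n$ has entries $\mathcal O(p^\varepsilon)$. Therefore

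$$D_0=I_n+\mathcal O(p^{-1+\varepsilon}),\qquad\mathbb 1_n^TA\mathbb 1_n=n^2f(0)(1+o(1)).$$

Using $D\mathbb 1_n=A\mathbb 1_n$, we rewrite (1) as

$$f'(0)L'=D_0^{-\frac12}\tilde AD_0^{-\frac12},\qquad\tilde A:=A-\frac{A\mathbb 1_n\mathbb 1_n^TA}{\mathbb 1_n^TA\mathbb 1_n}.$$

The matrix $\tilde A$ is symmetric and annihilates $\mathbb 1_n$, so

$$\tilde A=P\tilde AP=PBP-\frac{Pbb^TP}{\mathbb 1_n^TA\mathbb 1_n}=PBP+\mathcal O(p^{-1+2\varepsilon}).$$

It follows that $f'(0)L'=PBP+\mathcal O(p^{-1/2+2\varepsilon})$. Inserting (9) and comparing with (7), we obtain

$$L'-\hat L'=\frac{f''(0)}{2f'(0)}PHP+\mathcal O(p^{-\frac14+\varepsilon}).\tag{10}$$

Lemma 1 now gives (3). ∎

This completes the proof of the approximation. The following converse shows that no case in which it holds has been left out.

**Theorem 2.** *Let Assumption 1 hold, with $f''(0)\ne0$ and $\liminf n_a/n>0$ for every $a$. If $\|L'-\hat L'\|\to0$ in probability, then $\kappa=o(\sqrt p)$.*

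*Proof.* By (10), $\|PHP\|\to0$ in probability. Since $\|H\|\le\|H\|_F=\mathcal O_*(1)$, we also have $\mathbb E\|PHP\|^2\to0$.

We may suppose $\kappa>0$. Choose a class $a$ and a unit vector $e$ with $C_ae=\kappa e$. Set $y_i:=(e^Tw_i)^2/\kappa-1$ for $i\in\mathcal C_a$, and $y_i:=0$ otherwise. For $i\in\mathcal C_a$, the components of $w_i$ along $e$ and orthogonal to $e$ are independent, so $\mathbb Ey_i=0$ and $\mathbb E[y_iZ_i]=2\kappa ee^T/p$. Thus

$$\mathbb E\,y^THy=\sum_{i\ne j}\big\langle\mathbb E[y_iZ_i],\mathbb E[y_jZ_j]\big\rangle=\frac{4n_a(n_a-1)\kappa^2}{p^2}.\tag{11}$$

On the other hand, $\|y\|=\mathcal O_*(\sqrt n)$ and $\|y-Py\|=|\sum_iy_i|/\sqrt n=\mathcal O_*(1)$. Hence

$$|y^THy|\le\|PHP\|\,\|y\|^2+\mathcal O_*(\sqrt n).$$

By the Cauchy–Schwarz inequality, (11) is $o(n)$, which means that $\kappa^2=o(p)$. ∎

For independent random labels with fixed weights $\pi_a>0$, the same proof applies with $n_a(n_a-1)$ replaced by its mean $\pi_a^2n(n-1)$.

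## 4. SPECIAL CASE

A single strong direction shows where the threshold lies. Let all classes have nonvanishing proportions and covariance $C=I_p+\theta ee^T$, with $\|e\|=1$ and $\theta\ge0$. Then

$$\tfrac1p\operatorname{tr}C=1+\frac\theta p,\qquad\tfrac1p\operatorname{tr}C^2=1+\frac{2\theta+\theta^2}p.$$

For bounded means, Assumption 1 holds exactly when $\theta=\mathcal O(\sqrt p)$. If $f''(0)\ne0$, Theorems 1 and 2 show that the approximation holds exactly when $\theta=o(\sqrt p)$. The choice $\theta=\sqrt p$ and $f=\exp$ is thus a counterexample to [1, Theorem 1] if that statement is read with trace conditions only.

This example lies outside the regime intended in [1], where $L'$ is scaled so as to have bounded norm. Indeed, for any mixture with nonvanishing proportions, that property forces $\kappa=\mathcal O(1)$. By (3) and (7), $\|L'-G\|=\mathcal O(1)$ almost surely. With $a$ and $e$ as in the proof of Theorem 2,

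$$\|G\|\ge\frac1p\min_{t\in\mathbb R}\sum_{i\in\mathcal C_a}(e^Tx_i-t)^2,$$

and the right-hand side is $\kappa/p$ times a chi-squared variable with $n_a-1$ degrees of freedom. Theorem 1 therefore covers the whole intended regime, including the case $C_{1,2}=I_p\pm\Delta$ studied in [1], for which $\kappa<2$.

## 5. CONCLUSIONS

The spiked approximation of the inner product kernel Laplacian follows from two scalar variance bounds, Taylor's formula and a projection identity. The proof gives almost sure convergence with an explicit rate, which we do not claim to be optimal. Because it never uses the boundedness of the Gram matrix, it extends to covariance norms $o(\sqrt p)$. Under the trace conditions of [1], this range is exact whenever $f''(0)\ne0$ and the class proportions do not vanish.
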